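# How Much Can a Polynomial-Time Heuristic Dominate? Set Cover and Vertex Cover

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An approximation ratio compares a heuristic solution with one competitor, the optimum. A *combinatorial dominance guarantee* compares it with all of them, and bounds its rank. Berend and Skiena [3] brought this measure to constrained problems over the subsets of an $n$-element set. They showed that the matching heuristic for vertex cover is beaten by $(1.839+o(1))^n$ solutions in the worst case. For set cover, their insertion heuristics are guaranteed to dominate about $1.7087^n$ solutions, a vanishing fraction of the $2^n$ candidates.

Such bounds describe particular heuristics. In this paper, we ask for the best guarantee that *any* polynomial-time heuristic can offer. For set cover with large bounded frequency, we determine the saving in the exponent to within a factor of $2+o(1)$, allowing randomization and assuming NP $\ne$ RP. For vertex cover, clique and independent set, we determine the base of the exponential exactly, assuming P $\ne$ NP. It is the golden ratio $\varphi=(1+\sqrt5)/2$. Table 1 collects the results.

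| Problem | Heuristic | Beaten by at most | Unattainable in polynomial time |
|---|---|---|---|
| Set cover, fixed frequency $d\ge d_0(\varepsilon)$ | rehearsed deletion (randomized) | $2^{n-(1-\varepsilon)n\ln d/d^2}$ | $2^{n-(2+\varepsilon)n\ln d/d^2}$ |
| Set cover, $m$ elements | sample and delete (randomized) | $2^{n-\Omega(n/\log^4m)}$ | $(2-\varepsilon)^n$ |
| Vertex cover, clique, independent set | random deletion (randomized) | $\varphi^n$ | $(\varphi-\varepsilon)^n$ |
| Vertex cover, clique, independent set | weight reduction (deterministic) | $(\varphi+o(1))^n$ | $(\varphi-\varepsilon)^n$ |

Table 1: Bounds on the number of better solutions. The last column assumes P $\ne$ NP for deterministic heuristics and NP $\ne$ RP for randomized ones.

Our contributions are as follows:

- We give a general method for turning an abundance of feasible solutions into a good one. Suppose a hypergraph with edges of size at most $d$ has $2^{n-\Delta}$ independent sets. For fixed $d$, we find in randomized polynomial time an independent set of expected size at least $n/2+\Omega(n\log d/d)-O(d\Delta)$. This is useful even when $\Delta$ is linear in $n$, so that plain sampling almost never finds a feasible solution.

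- We apply this method to set cover with $n$ sets, in which each element lies in at most $d$ sets. Unless NP $=$ RP, the smallest fraction of better solutions that randomized polynomial time can guarantee is $2^{-\Theta(n\log d/d^2)}$, for large fixed $d$. Without any frequency bound, we still dominate a $1-o(1)$ fraction of all solutions whenever the number of elements is polynomial in $n$.

- We lower the base $1.839$ for vertex cover to $\varphi\approx1.618$ by a deterministic algorithm, and show that any smaller base would imply P $=$ NP. Thus the matching heuristic, whose constant approximation ratio is optimal under the same assumption, misses exponentially more solutions than necessary.

Section 1.1 reviews earlier results and Section 2 fixes our terminology. Section 3 proves the general guarantee. Section 4 gives the heuristics and hardness proofs for the individual problems. We leave open the factor of two for set cover, and the derandomization of the set cover heuristics.

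### 1.1 Previous Work

Dominance analysis grew up around the traveling salesman problem; see Glover and Punnen [9]. Alon, Gutin and Krivelevich [1] gave algorithms with large domination ratios for partition, maximum cut and maximum satisfiability. Gutin, Vainshtein and Yeo [11] proved hardness results for clique and vertex cover when only feasible solutions are counted. We follow [3], where all $2^n$ subsets compete. The journal treatment by Berend, Skiena and Twitto [4] contains the $1.839$ bound along with hardness results for dominance. We know of no earlier improvement of that bound, and of no earlier matching upper and lower bounds over all polynomial-time heuristics in this model.

Cardinal, Nummenpalo and Welzl [5] exploit an abundance of solutions to speed up exponential-time search. Closer to our method is the computational concentration of measure of Etesami, Mahloujifar and Mahmoody [8]. They steer a random point into a target set one coordinate at a time, by sampling completions. Their running time is polynomial in the reciprocal of the measure of the target, which here is $2^\Delta$. Ours does not depend on $\Delta$.

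Several of our tools are borrowed. The random deletion heuristic is due to Pitt [17], who analyzed its approximation ratio. The coordinatewise coupling in Section 3 follows Marton [15]. Improving a distribution by next-bit predictors, with relative entropy as the potential, is familiar from boosting and from the work of Vadhan and Zheng [18]. The correlation argument in Lemma 2 is modeled on one of Grimmett and Piza [10]. Our weight reduction is in the local-ratio style of Bar-Yehuda and Even [2].

Our lower bounds pad known hard instances. For set cover, these come from Dinur, Guruswami, Khot and Regev [6], and the padding is a random hypergraph like that of Erdős [7]. For vertex cover, we use the factor-two gap, proved by Khot and Regev [14] under the Unique Games Conjecture and unconditionally in the recent preprint [16].

## 2 Definitions

Let $H$ be a hypergraph on $[n]=\{1,\dots,n\}$ with nonempty edges. Its *rank* is the size of its largest edge. A set of vertices is *independent* if it contains no edge. The *deficiency* of $H$ is the number $\Delta\in[0,n]$ such that $H$ has exactly $2^{n-\Delta}$ independent sets.

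A set cover instance with $n$ sets defines a hypergraph whose vertices are the sets. Each element gives an edge, consisting of the sets which contain it. The *frequency* of the instance is the rank of this hypergraph, and the covers are the complements of the independent sets. Vertex cover is the case of graphs, and clique is independent set in the complementary graph. These correspondences preserve $n$ and the ranking of solutions, so we work with independent sets throughout.

As in [3], a feasible solution dominates all infeasible ones. A heuristic has *blackball number* at most $B(n)$ if, on every $n$-vertex instance, it returns an independent set $I$ such that at most $B(n)$ independent sets are larger than $I$. It then dominates at least $2^n-B(n)$ solutions. A randomized heuristic may toss coins of rational bias, and must meet the bound with probability at least $2/3$ on each instance. Ours do so with probability at least $1-e^{-n}$, by repetition.

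**Lemma 1** *Suppose a heuristic returns an independent set of expected size at least $\mu$. With probability at least $1-e^{-n}$, the best of $n(n+1)$ independent runs is beaten only by sets of size greater than $\mu$. If $\mu\ge(1/2+t)n$ with $t>0$, there are at most $2^ne^{-2t^2n}$ such sets.*

**Proof:** We may take $\mu$ to be the expectation. If one run exceeds $\mu-1$ with probability $\pi$, then $\mu\le(1-\pi)(\mu-1)+\pi n$. Hence $\pi\ge1/(n+1)$, which gives the first claim. The second is Hoeffding's inequality. ∎

A *$p$-random set* contains each vertex independently with probability $p$. We write $x_+=\max(x,0)$. We use Harris's inequality [12]: two increasing functions of a $p$-random set have nonnegative covariance.

## 3 Guarantees for General Covering Problems

The *random deletion* heuristic starts from a set $S$ of vertices. While the current set contains an edge, it selects such an edge and deletes a uniformly random vertex of it. Our bounds hold for any selection rule. In this section, we take the first available edge in a fixed order.

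We shall apply random deletion to a set slightly larger than $n/2$. The work lies in choosing this set so that few deletions are needed.

**Theorem 1** *Let $d\ge2$ and $k\ge1$ be integers, and let $\delta\in(0,1/2)$ be a rational number with $(1-\delta)^d\ge4^k\delta$. There is a randomized algorithm which, given a hypergraph of rank at most $d$ and deficiency $\Delta$, returns an independent set $I$ with*
$$\mathbf E|I|\ \ge\ \frac{n}{2(1-\delta)}-\frac{k+1}{2k-1}\,d\Delta .$$
*The algorithm does not need to know $\Delta$. Its running time is $n^{O(k^2d)}$ times a polynomial in the input length.*

We need two lemmas. Put $p=1/(2(1-\delta))$, so that $1/2<p<1$, and let $K$ be a $\delta$-random set. For $T\subseteq[n]$, define
$$P(T)=\Pr[\,T\setminus K\text{ is independent}\,],\qquad F(T)=-\log_2P(T).$$
The function $F$ is finite, increasing in $T$, and zero on independent sets. The first lemma charges the deletions against an arbitrary reference set $Y$.

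**Lemma 2** *Fix $S,Y\subseteq[n]$, and let $C$ be the set of vertices removed from $S$ by random deletion. Then*
$$\mathbf E|C|\le d\left(\mathbf E|C\setminus Y|+\frac{F(Y)}{2k}\right).$$

**Proof:** Consider a set $T$ containing an edge $e$, and let $A$ be the event that $T\setminus K$ is independent. For $v\in e$, put $r_v=P(T-v)/P(T)\ge1$. Then $\Pr[v\in K\mid A]=\delta r_v$.

Both $A$ and $g=\max(|K\cap e|,1)$ are increasing in $K$, and $g=|K\cap e|$ whenever $A$ holds. By Harris's inequality,
$$\delta\sum_{v\in e}r_v=\mathbf E[g\mid A]\ \ge\ \mathbf E g=\delta|e|+(1-\delta)^{|e|}.$$
Hence $\prod_v r_v\ge1+\sum_v(r_v-1)\ge4^k$. Deleting a random vertex of $e$ therefore lowers $F(T)$ by at least $2k/d$ in expectation.

Now let $R$ be the current set during random deletion, and consider
$$|(S\setminus R)\setminus Y|-\frac{F(R\cap Y)}{2k}.$$
No deletion decreases the first term or increases $F(R\cap Y)$. If the selected edge has a vertex outside $Y$, the first term grows by $1$ with probability at least $1/d$. Otherwise the edge lies in $R\cap Y$, and the previous paragraph applies. In both cases, the expression grows by at least $1/d$ in conditional expectation. It starts at no less than $-F(Y)/(2k)$, and equals $|C\setminus Y|$ after $|C|\le n$ steps. ∎

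Our reference set will be random, and is used only in the analysis. Let $X$ be a $p$-random set independent of $K$. Then $X\setminus K$ is a uniformly random subset of $[n]$, so it is independent in $H$ with probability $2^{-\Delta}$. Let $Y$ have the distribution of $X$ conditioned on this event:
$$\Pr[Y=T]=2^{\Delta}\,P(T)\,\Pr[X=T].\tag{1}$$
Define the random variables $q_i=\Pr[\,i\in Y\mid Y\cap[i-1]\,]$. Since $P$ is positive and decreasing, $0<q_i\le p$. We measure the excess of a probability $\theta$ over $q$ by
$$\psi(\theta,q)=\int_0^\theta\left(1-\frac qt\right)_+dt .$$

**Lemma 3** *We have $\ \sum_{i=1}^n\mathbf E\,\psi(p,q_i)+\frac12\mathbf EF(Y)\le\frac12\Delta$.*

**Proof:** Let $D(q)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. By the chain rule for relative entropy and (1),
$$\frac1{\ln2}\sum_i\mathbf E\,D(q_i)=\sum_T\Pr[Y=T]\log_2\frac{\Pr[Y=T]}{\Pr[X=T]}=\Delta-\mathbf EF(Y).$$
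It thus suffices to show that $\psi(p,q)\le D(q)/(2\ln2)$ for $0\le q\le p$.

In this range $\psi(p,q)=p-q+q\ln(q/p)$. Put $a=p/\ln\frac1{1-p}$. Then $a\ge1-p$. Also $a\le1/(2\ln2)$, because $a$ decreases with $p$ and $p>1/2$. The function $u(q)=aD(q)-\psi(p,q)$ satisfies
$$u(0)=u(p)=u'(p)=0,\qquad u''(q)=\frac{q-(1-a)}{q(1-q)}.$$
It is convex on $[1-a,p]$, and hence nonnegative there. On $[0,1-a]$ it is concave and nonnegative at both ends. Thus $u\ge0$ throughout. ∎

By Lemma 2, we would like our starting set to contain few vertices which both lie outside $Y$ and are later deleted. We have no efficient way to sample $Y$. We can, however, predict which vertices will be deleted, by simulating the rest of the algorithm. We now show that acting on these predictions is enough.

**Proof of Theorem 1:** Put $\eta=1/(kd)$ and $J=k^2d$.

*The algorithm.* The *rehearsed deletion* heuristic builds nested sets $S_0\supseteq S_1\supseteq\dots\supseteq S_J$, treating the vertices in the order $1,\dots,n$. The procedure $\mathrm{Place}_j(i)$ is given the restrictions of $S_0,\dots,S_j$ to $[i-1]$, and decides which of these sets contain $i$. It is defined by recursion on $j$.

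- $\mathrm{Place}_0(i)$ puts $i$ in $S_0$ with probability $p$.

- $\mathrm{Place}_{j+1}(i)$ first calls $\mathrm{Place}_j(i)$. If $i\notin S_j$, then $i\notin S_{j+1}$. Otherwise it holds a *rehearsal*. It copies the partial sets $S_0,\dots,S_j$, completes the copies by calling $\mathrm{Place}_j(i+1),\dots,\mathrm{Place}_j(n)$ with fresh coins, and runs random deletion on the copy of $S_j$. If the rehearsal deletes $i$, then $i$ is left out of $S_{j+1}$ with probability $\eta$. In all remaining cases, $i$ enters $S_{j+1}$. The copies are discarded.

The heuristic calls $\mathrm{Place}_J(1),\dots,\mathrm{Place}_J(n)$. It then picks $j$ uniformly from $\{0,\dots,J-1\}$ and returns $S_j\setminus C_j$, where $C_j$ is the set removed by a fresh run of random deletion on $S_j$. A call at level $j+1$ makes at most $n$ calls at level $j$, which gives the stated running time.

*A coupling.* Let $\rho_{ij}$ be the probability that a rehearsal held for $i\in S_j$ deletes $i$. It is a function of the restrictions of $S_0,\dots,S_j$ to $[i-1]$ only. Given the placements of all earlier vertices, $i$ enters $S_j$ with probability $\theta_{ij}$, where
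$$\theta_{i0}=p,\qquad\theta_{i,j+1}=\theta_{ij}(1-\eta\rho_{ij}).$$
We may therefore generate all the $S_j$, together with $Y$, from independent uniform variables $U_1,\dots,U_n\in[0,1]$, by the rules
$$i\in S_j\iff U_i\le\theta_{ij},\qquad\quad i\in Y\iff U_i\le q_i .$$
Here $\theta_{ij}$, $\rho_{ij}$ and $q_i$ are functions of $U_1,\dots,U_{i-1}$.

Condition on $U_1,\dots,U_i$, and suppose $U_i\le\theta_{ij}$. Then $i$ lies in each of $S_0,\dots,S_j$, whatever the exact value of $U_i$. The remainder of these sets, and then $C_j$, are generated exactly as in a rehearsal. Hence $i\in C_j$ with conditional probability $\rho_{ij}$. If instead $U_i>\theta_{ij}$, then $i\notin C_j$. Integrating over $U_i$ gives
$$c_j:=\mathbf E|C_j|=\sum_i\mathbf E[\theta_{ij}\rho_{ij}],\qquad\mathbf E|C_j\setminus Y|=\sum_i\mathbf E[(\theta_{ij}-q_i)_+\,\rho_{ij}].\tag{2}$$

*The potential.* Let $\Psi_j=\sum_i\mathbf E\,\psi(\theta_{ij},q_i)\ge0$. For $0<t\le\theta$,
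$$\left(1-\frac qt\right)_+\ge\frac{(t-q)_+}{\theta}\ge\frac{(\theta-q)_+-(\theta-t)}{\theta}.$$
Integrating from $\theta(1-\eta\rho)$ to $\theta$, and using $\rho^2\le\rho$, we obtain
$$\psi(\theta,q)-\psi(\theta(1-\eta\rho),q)\ \ge\ \eta\rho(\theta-q)_+-\tfrac12\eta^2\theta\rho .$$
Now apply (2), and then Lemma 2 conditionally on $U_1,\dots,U_n$:
$$\Psi_j-\Psi_{j+1}\ \ge\ \eta\,\mathbf E|C_j\setminus Y|-\frac{\eta^2c_j}2\ \ge\ \left(1-\frac1{2k}\right)\frac{\eta c_j}d-\frac{\eta\,\mathbf EF(Y)}{2k}.$$
Put $L=\eta\sum_{j<J}c_j$, and sum over $0\le j<J$. Since $\eta J=k$, Lemma 3 gives
$$\left(1-\frac1{2k}\right)\frac Ld\ \le\ \Psi_0+\frac12\mathbf EF(Y)\ \le\ \frac\Delta2 .$$
Thus $L\le kd\Delta/(2k-1)$.

By (2), $\mathbf E|S_{j+1}|=\mathbf E|S_j|-\eta c_j$, so every $S_j$ has expected size at least $pn-L$. The average of $c_0,\dots,c_{J-1}$ is $L/k$. The output therefore has expected size at least $pn-(1+1/k)L$, as required. ∎

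## 4 Problem-Specific Analysis

We first convert Theorem 1 into dominance guarantees for set cover. We then turn to graphs, where a different potential gives the exact base.

### 4.1 Set Cover

#### 4.1.1 Bounded Frequency

The direct analogue of the matching heuristic takes all vertices of a maximal family of disjoint edges. On $n/d$ disjoint edges of size $d$, it is beaten by $(2^d-1)^{n/d}-1$ covers. Its saving in the exponent is therefore exponentially small in $d$. Rehearsed deletion does much better.

**Theorem 2** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, set cover with frequency at most $d$ has a randomized polynomial-time heuristic with blackball number at most $2^{n-(1-\varepsilon)n\ln d/d^2}$.*

**Proof:** Put $s=(1-\varepsilon)\ln d/d^2$ and $k=\lceil5/\varepsilon\rceil$, so that $\frac{k+1}{2k-1}\le\frac12(1+\varepsilon/3)$. Choose a rational $\delta$ with
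$$(1-\varepsilon/3)\frac{\ln d}d\le\delta\le(1-\varepsilon/4)\frac{\ln d}d .$$
For large $d$ we have $(1-\delta)^d\ge(1-o(1))d^{-1+\varepsilon/4}\ge4^k\delta$. Run the algorithm of Theorem 1, repeated as in Lemma 1.

Case I: $\Delta\ge sn$. There are at most $2^{n-sn}$ feasible solutions altogether, so any output meets the bound.

Case II: $\Delta<sn$. One run gives
$$\mathbf E|I|\ \ge\ \frac n2+\frac n2\Big(\delta-(1+\varepsilon/3)ds\Big)\ \ge\ \frac n2+\frac{\varepsilon\ln d}{6d}\,n .$$
By Lemma 1, the output is beaten by at most $2^n\exp(-\varepsilon^2n\ln^2d/(18d^2))$ sets. For large $d$, this is less than $2^{n-sn}$. ∎

This saving is within a factor of $2+o(1)$ of the best possible.

**Theorem 3** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $d$, no polynomial-time heuristic for set cover with frequency at most $d$ has blackball number at most $2^{n-(2+\varepsilon)n\ln d/d^2}$ for all large $n$. This assumes P $\ne$ NP for deterministic heuristics, and NP $\ne$ RP for randomized ones.*

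**Proof:** We use the following consequence of [6]; a stronger form is in [13, Theorem 4.1 and Remark 1.8]. For fixed $d\ge5$, given a $d$-uniform hypergraph $H_0$ on $h$ vertices, it is NP-hard to distinguish between these cases:

- Yes: some independent set has size $a\ge(1-\frac1{d-2})h$.
- No: every independent set has size at most $h/d$.

By taking disjoint copies, we may assume that $h$ is large in terms of $d$.

We first construct a padding hypergraph $Q$ of constant size. Put $N=2d^2\lceil\ln d\rceil$, and choose a rational $\gamma$ between $(2+\varepsilon/4)\ln d/d$ and $(2+\varepsilon/2)\ln d/d$. For large $d$, we have $(1+\gamma)^d\ge N$. On $N$ vertices, draw $2^d$ independent edges, each formed from $d$ independent uniform vertices with repetitions merged.

A set of size $N/2$ is independent with probability $(1-2^{-d})^{2^d}\ge1/4$. Hence, with probability at least $1/7$, at least an eighth of these sets are independent. A set of size at least $(1+\gamma)N/2$ is independent with probability at most $\exp(-(1+\gamma)^d)\le e^{-N}$. Since $2^Ne^{-N}<1/7$, some outcome $Q$ has at least $2^N/(8N+8)$ independent sets of size $N/2$, and none of size $(1+\gamma)N/2$ or more.

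Let $H$ be the disjoint union of $H_0$ and $t=\lfloor(1-4/d)h/(\gamma N)\rfloor$ copies of $Q$. It has $n=h+tN\ge(1-4/d)h/\gamma$ vertices.

In the Yes case, choose at least half of the given independent set of $H_0$, together with an independent set of size $N/2$ in each copy of $Q$. This produces at least $2^{n-\Gamma}$ independent sets of size at least $(a+tN)/2$, where $\Gamma=h/(d-2)+1+t\log_2(8N+8)$. For large $d$ and $h$,
$$\frac\Gamma n\le\frac{\gamma}{(d-2)(1-4/d)}+\frac1n+\frac{\log_2(8N+8)}N<(2+\varepsilon)\frac{\ln d}{d^2},$$
since the third term is $O(1/d^2)$.

A heuristic with the stated guarantee cannot be beaten by all of these sets. Its output therefore has at least $(a+tN)/2$ vertices, of which at most $t(1+\gamma)N/2$ lie in the padding. The number lying in $H_0$ is at least
$$\frac{a-t\gamma N}2\ \ge\ \frac h2\left(\frac4d-\frac1{d-2}\right)>\frac hd .$$
This is impossible in the No case. The heuristic thus distinguishes the two cases, with one-sided error if it is randomized. ∎

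#### 4.1.2 Unrestricted Instances

When the frequency is unbounded, rehearsals take too long. We can omit them at the price of a weaker bound.

**Theorem 4** *Set cover with $n$ sets and $m\ge2$ elements has a randomized heuristic, polynomial in $n$ and $m$, with blackball number at most $2^{n-\Omega(n/\log^4m)}$. Unless NP $=$ RP, no such heuristic attains $(2-\varepsilon)^n$ for a fixed $\varepsilon\in(0,1)$.*

**Proof:** The second claim follows from Theorem 3 by taking $d$ large.

For the first, put $d=\lceil2\log_2m\rceil$, $k=1$ and $\delta=1/(8d)$. These satisfy $(1-\delta)^d\ge4\delta$. If $n<64d$, exhaustive search takes polynomial time, so assume $n\ge64d$. Let $H'$ consist of the edges of size at most $d$, and let $\Delta$ be its deficiency.

Draw a $p$-random set $S_0$, and run random deletion on it with respect to $H'$. Then remove a vertex from each surviving edge of $H$. Since $p\le8/15$, this last step removes at most $mp^d\le1$ vertices in expectation.

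Define $Y$ from $H'$, and couple it with $S_0$ as in Section 3. Since $\psi(p,q)\ge(p-q)^2/2$ for $q\le p$, Lemma 3 gives $\sum_i\mathbf E(p-q_i)^2\le\Delta$ and $\mathbf EF(Y)\le\Delta$. By Cauchy–Schwarz, $\mathbf E|S_0\setminus Y|\le\sqrt{n\Delta}$. By Lemma 2, random deletion removes at most $d(\sqrt{n\Delta}+\Delta/2)\le2d\sqrt{n\Delta}$ vertices in expectation.

If $\Delta\ge n/(2^{12}d^4)$, we are done, because $H$ has at most $2^{n-\Delta}$ independent sets. Otherwise,
$$\mathbf E|I|\ge\frac n2+\frac n{16d}-\frac n{32d}-1\ge\frac n2+\frac n{64d},$$
and Lemma 1 completes the proof. ∎

### 4.2 Vertex Cover / Clique / Independent Set

Let $G$ be a simple graph on $n$ vertices, and write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. Define $Z(G)=\sum_I\varphi^{|I|}$, where the sum is over all independent sets. For every real $\mu$,
$$\#\{I\text{ independent}:|I|\ge\mu\}\le Z(G)\,\varphi^{-\mu}.\tag{3}$$
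Our goal is therefore an independent set of size about $\log_\varphi Z(G)-n$. The golden ratio enters through the two identities $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$.

#### 4.2.1 Random Deletion

**Theorem 5** *Random deletion, started from all vertices of $G$ and using any edge selection rule, returns a set $I$ with $\mathbf E|I|\ge\log_\varphi Z(G)-n$. The best of $n(n+1)$ runs is a randomized heuristic with blackball number at most $\varphi^n$.*

**Proof:** Fix an edge $uv$, and put
$$A=Z(G-u-v),\qquad x=\varphi Z(G-N[u])/A,\qquad y=\varphi Z(G-N[v])/A .$$
Then $x,y\in[0,\varphi]$, and
$$Z(G)=A(1+x+y),\qquad Z(G-v)=A(1+x),\qquad Z(G-u)=A(1+y).$$
The function $(1+x+y)^2-\varphi^2(1+x)(1+y)$ is convex in each variable separately, so its maximum on $[0,\varphi]^2$ is at a corner. It is negative at $(0,0)$, and the two identities show that it vanishes at the other three corners. Hence
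$$Z(G)^2\le\varphi^2\,Z(G-u)\,Z(G-v).$$

Let $R$ be the current set during random deletion. Applying this inequality to $G[R]$, we see that no step decreases $\log_\varphi Z(G[R])-|R|$ in conditional expectation. At the end, $R=I$ is independent and $Z(G[I])=\varphi^{2|I|}$, so this quantity equals $|I|$. This proves the first claim. The second follows from Lemma 1 and (3). ∎

#### 4.2.2 Weight Reduction

We have no efficient way to evaluate $Z$, so we cannot derandomize Theorem 5 by choosing the better endpoint. Instead, we delete vertices fractionally until the degrees are small. At that point few random bits are needed.

**Theorem 6** *Vertex cover, clique and independent set have deterministic polynomial-time heuristics with blackball number at most $(\varphi+o(1))^n$.*

**Proof:** For weights $w\in[0,1]^n$, put $\lambda_v=\varphi^{2w_v}-1$, and define
$$Z_w(G)=\sum_I\prod_{v\in I}\lambda_v,\qquad\Lambda(w)=\log_\varphi Z_w(G)-\sum_vw_v .$$
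If $w$ is the indicator of a set $R$, then $\Lambda(w)=\log_\varphi Z(G[R])-|R|$. As a function of a single weight, $Z_w(G)=A+B\varphi^{2w_v}$, where $B=Z_w(G-N[v])>0$ and $A=Z_w(G-v)-B\ge0$. Hence, in any graph:

1. Lowering a weight by $t$ lowers $\log_\varphi Z_w$ by at most $2t$, and $\Lambda$ by at most $t$.
2. $\Lambda$ is convex in each weight separately.

Fix an integer $k\ge2$, and start with all weights equal to $1$.

*Reducing the degrees.* Suppose some vertex $v$ has $w_v>0$ and $W:=\sum_{u\in N(v)}w_u\ge k$. Put $s=w_v/W\le1/k$. Form $w'$ by setting $w'_v=0$ and $w'_u=(1-s)w_u$ for $u\in N(v)$. The total weight falls by $2w_v$. We claim that
$$Z_w(G)\le\frac{\varphi^{2w_v}}{1-s}\,Z_{w'}(G).\tag{4}$$

The independent sets which avoid $N(v)$ contribute exactly $\varphi^{2w_v}$ times as much under $w$ as under $w'$. Group the others by their first vertex $u$ in $N(v)$. The group of $u$ contributes $\lambda_uZ_w(G_u)$, where $G_u$ is obtained by removing $N[u]$ and the earlier neighbors of $v$. By property 1,
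$$Z_w(G_u)\le\varphi^{2s(W-w_u)}Z_{w'}(G_u).$$
The function $1-\varphi^{-2t}$ is concave and vanishes at $0$, so $1-\varphi^{-2(1-s)w_u}\ge(1-s)(1-\varphi^{-2w_u})$. Multiplying by $\varphi^{2w_u}$ gives $\lambda_u\le\varphi^{2sw_u}\lambda'_u/(1-s)$, where $\lambda'_u=\varphi^{2w'_u}-1$. Since $sW=w_v$, these two bounds prove (4).

By (4), the step lowers $\Lambda$ by at most $O(1/k)$. After each step, round all weights down to multiples of $1/(kn)$. This keeps the numbers short and costs at most another $1/k$. Each step sets a positive weight to zero, so after at most $n$ steps no eligible vertex remains. Now round all weights down to multiples of $1/k$. The final weights satisfy
$$\Lambda(w)\ge\log_\varphi Z(G)-n-O(n/k).$$
The vertices of positive weight induce a graph $G^*$ with maximum degree less than $k^2$.

*Rounding.* Put each vertex $v$ in a set $R$ independently with probability $w_v$, and run random deletion on $G[R]$. By Theorem 5, property 2 and Jensen's inequality, the result has expected size at least $\Lambda(w)$.

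To make this process local, properly color the edges of $G^*$ with $2k^2$ colors, and process the colors in order. Give each vertex a *seed*, consisting of a uniform element of $[k]$ and $2k^2$ uniform bits. The element of $[k]$ decides membership in $R$. If both ends of an edge of color $c$ are still present, the $c$th bit of its lower-numbered end decides which is deleted. By induction on $c$, the status of a vertex after $c$ colors depends only on seeds within distance $c$ in $G^*$.

Greedily partition the vertices of $G^*$ into $k^{O(k^2)}$ classes, so that distinct vertices within distance $4k^2$ lie in different classes. Let all vertices of a class share one seed. The seeds in any ball of radius $2k^2$ remain independent. Hence each vertex survives with the same probability as before, and the expected size of the output is unchanged. Try all $\exp(k^{O(k^2)})$ assignments of seeds to classes, and keep the largest output $I$. Then $|I|\ge\Lambda(w)$.

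For large $n$, take $k=\lfloor(\ln\ln n)^{1/3}\rfloor$. The running time is polynomial. By (3), at most $\varphi^{n+O(n/k)}=(\varphi+o(1))^n$ independent sets are larger than $I$. ∎

#### 4.2.3 Optimality of the Golden Ratio

**Theorem 7** *Let $1\le\beta<\varphi$. No polynomial-time heuristic for vertex cover, clique or independent set has blackball number at most $\beta^n$ for all large $n$. This assumes P $\ne$ NP for deterministic heuristics, and NP $\ne$ RP for randomized ones.*

**Proof:** The gap theorem of [16], stated for independent sets, is as follows. For each fixed integer $r\ge4$, it is NP-hard to distinguish $h$-vertex graphs having an independent set larger than $(1/2-1/r)h$ from those whose independent sets are all smaller than $h/r$. By taking disjoint copies, we may assume that $h$ is large.

Add $t=\lceil\varphi h/2\rceil$ isolated vertices to such a graph $G_0$, so that $n=(\varphi+2)h/2+O(1)$. In the first case, the number of independent sets of size $t+\lceil h/r\rceil$ is at least
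$$M=\binom{t+\lceil(1/2-1/r)h\rceil}{t+\lceil h/r\rceil}.$$
Put $x=h/2$. The two arguments of this binomial coefficient are $\varphi^2x+O(x/r+1)$ and $\varphi x+O(x/r+1)$. Since $\varphi^2-\varphi=1$, Stirling's formula gives
$$\lim_{r\to\infty}\ \lim_{h\to\infty}\frac{\log_\varphi M}{n}=\frac{2\varphi^2-\varphi}{\varphi+2}=1 .$$
We may therefore fix $r$ so that $M>\beta^n$ for all large $h$.

In the first case, a heuristic with the stated guarantee must then return at least $t+\lceil h/r\rceil$ vertices. At least $h/r$ of them lie in $G_0$, which is impossible in the second case. As in Theorem 3, the heuristic distinguishes the two cases. ∎
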